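\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{array}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\A}{\mathsf{A}}
\numberwithin{equation}{section}

\begin{document}
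\title{\textbf{Optimal dimension-free calibration of\\quantum soft principal component analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft principal component analysis (PCA) uses a Fermi--Dirac filter of temperature $T$ in place of a rank-$k$ projector. Calibrating the filter means finding the chemical potential at which its trace equals $k$. Yuan, Minervini, Wilde and Liu calibrate all ranks to trace error $\eta$, with failure probability $\delta$, from $O(d^2\eta^{-2}\log(1/\delta))$ runs of one fixed measurement in dimension $d$. Each run is a Hamiltonian simulation that consumes many copies of the training state.

We obtain the same guarantee from $O(\eta^{-2}\log(1/\delta))$ runs of a different fixed measurement. A run consumes $2/T^2$ copies on average and involves no Hamiltonian simulation. We also prove a matching lower bound: for every $d\ge2$, $T\le1/4$, $\eta\le1/8$ and $\delta\le1/3$, the copy complexity of all-rank calibration is
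\[
\Theta\bigl(T^{-2}\eta^{-2}\log(1/\delta)\bigr).
\]
No assumption on rank or eigengaps is needed. The same optimal number of copies suffices to estimate all soft scores of a test state. The key step is an unbiased estimator of the characteristic polynomial of the covariance, whose relative variance away from the real axis has a dimension-free bound.
\end{abstract}

\tableofcontents

\section{Introduction}

Many uses of principal component analysis (PCA), such as anomaly detection and subspace classification, depend only on how much of an input lies along the dominant directions of a covariance operator $C$. For quantum data this weight is a measurement probability, and it can be much cheaper to obtain than the directions themselves. Building on quantum PCA~\cite{LMR} and on thermal measurements~\cite{LW}, Yuan, Minervini, Wilde and Liu~\cite{YMWL} proposed to measure the Fermi--Dirac effect
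\[
M_{T,\mu}=\bigl(I+e^{(\mu I-C)/T}\bigr)^{-1}.
\]
When $\Tr M_{T,\mu}=k$, this effect solves the entropy-regularized rank-$k$ PCA problem. Their later work treats other smooth response functions for anomaly detection~\cite{YMWL2}.

The chemical potential $\mu$ must be learned from the data. The main theorem of~\cite{YMWL} (Theorem~4.4 there) finds it for all $k$ at once, with trace error $\eta$ and failure probability $\delta$, from $\frac{d^2}{2\eta^2}\ln\frac2\delta$ position measurements of a control mode. Here $d$ is the dimension of the feature space, which is exponential in the number of qubits. The dimension-independent bounds of~\cite{YMWL} concern normalized quantities. In particular, fractional-rank calibration allows a trace error $\eta d$, and so cannot select a few components in a large space. There is also a second cost: every position measurement requires a simulation of the evolution generated by $C$, whose accuracy must increase with the accuracy of the calibration.

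We remove the dimension from the number of runs, and both the dimension and the accuracy from the cost of a run. Theorem~\ref{thm:main} calibrates all ranks, at all temperatures $T'\ge T$, from
\[
O\bigl(\eta^{-2}\log(1/\delta)\bigr)\ \text{runs},\qquad\text{each using } 2/T^2\ \text{copies of the training state on average}.
\]
Theorem~\ref{thm:lower} shows that the total is optimal up to an absolute constant, jointly in $T$, $\eta$ and $\delta$, in every dimension. Calibration therefore takes no more copies in a large feature space than it does for one qubit, up to that constant. Better processing of the position outcomes alone could not achieve this, since $\Omega(d^2/\eta^2)$ of them are necessary (Proposition~\ref{prop:position}). The price of our measurement is that it acts jointly on the copies within a run.

The proof rests on two facts. First, $\Tr M_{T,\mu}$ is determined by the logarithmic derivative of $p(z)=\det(zI-C)$ at the poles of the Fermi function, which are at distance at least $\pi T$ from the real axis. Second, weak Schur sampling on a Poisson number of copies, with mean $n$, gives an unbiased estimator of the whole polynomial $p$. We compute its second moment exactly. Its relative variance at $z$ is at most $\kappa/(1-\kappa)$, where $\kappa\le 1/(n(\Im z)^2)$, as soon as $n(\Im z)^2>1$. So $n=2/T^2$ controls the estimator everywhere it is needed. The algorithm averages these random polynomials and uses the roots of the average, which may be complex, in place of the eigenvalues of $C$.

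Several ingredients are well known. Weak Schur sampling is the measurement of Keyl and Werner~\cite{KW}. The coefficients of our estimator are shifted symmetric functions of Okounkov and Olshanski~\cite{OO}, a family that O'Donnell and Wright applied to spectrum testing~\cite{OW}. The second-moment calculation is an expansion of the kind used for quantum U-statistics~\cite{GB,BST}. Working with expected characteristic polynomials is an idea from finite free probability~\cite{MSS}, and estimating a resolvent at a safe distance from the real axis is familiar from free deconvolution~\cite{ATV}. Our contribution is the relative variance bound and the optimal rates that follow from it.

Sec.~\ref{sec:problem} states the calibration problem and relates it to the characteristic polynomial. Sec.~\ref{sec:upper} constructs the measurement and proves the calibration and inference theorems. Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:comparison} compares the result with existing methods, including recent optimal spectrum estimation, and Sec.~\ref{sec:discussion} discusses its limits.

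\section{Soft PCA Calibration and the Characteristic Polynomial}
\label{sec:problem}

We use the data model of~\cite{YMWL}. The training data are unit vectors $\ket{\phi_1},\dots,\ket{\phi_N}\in\mathbb C^d$, with $d\ge2$. One call to the data-loading unitary prepares one copy of the \emph{training state}
\begin{equation}
\ket\Omega\coloneqq\frac1{\sqrt N}\sum_{i=1}^N\ket i\ket{\phi_i}.
\end{equation}
With $\ket{\bar\phi}\coloneqq\frac1N\sum_i\ket{\phi_i}$, the centered covariance is
\begin{equation}
C\coloneqq\frac1N\sum_{i=1}^N\proj{\phi_i}-\proj{\bar\phi}=\sum_{j=1}^d\lambda_j\proj{u_j},
\qquad \lambda_j\ge0,\quad \sum_j\lambda_j\le1,
\end{equation}
where $(u_j)$ is an orthonormal eigenbasis. Write
\begin{equation}
f(u)\coloneqq\frac1{1+e^{-u}},\qquad
\psi_T(\mu)\coloneqq\Tr M_{T,\mu}=\sum_{j=1}^df\Bigl(\frac{\lambda_j-\mu}T\Bigr).
\end{equation}
The function $\psi_T$ decreases strictly from $d$ to $0$. For $k\in(0,d)$, let $M^\star_{T,k}$ be the unique filter $M_{T,\mu}$ of trace $k$. This is the soft PCA optimizer of~\cite[Proposition~3.2]{YMWL}.

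\begin{definition}[Accurate threshold]
A number $\widehat\mu$ is \emph{$\eta$-accurate} for rank $k$ at temperature $T$ if $|\psi_T(\widehat\mu)-k|\le\eta$. \emph{All-rank calibration} is the task of producing thresholds that, with probability at least $1-\delta$, are $\eta$-accurate for all $k=1,\dots,d-1$ simultaneously.
\end{definition}

As noted in~\cite{YMWL}, the filters at one temperature are totally ordered as operators, so
\begin{equation}
\label{eq:tracenorm}
\|M_{T,\widehat\mu}-M^\star_{T,k}\|_1=|\psi_T(\widehat\mu)-k|.
\end{equation}
The thermal circuit of~\cite{YMWL} factors the temperature as $T=T_1T_2$, where $T_1$ is the width of the control state. On a probe $\rho$ it returns a position $q$ with
\begin{equation}
\label{eq:position}
\Pr(T_2q>\mu)=\Tr(\rho M_{T,\mu}).
\end{equation}
An accurate threshold, however it was found, can thus be used in that circuit by accepting when $q>\widehat\mu/T_2$.

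We will evaluate $\psi_T$ on approximate eigenvalues that need not be real. The next proposition shows that this makes sense. Its second part is the Matsubara expansion~\cite{Mat}.

\begin{proposition}[Trace curve of a polynomial]
\label{prop:matsubara}
Let $P$ be a real monic polynomial whose roots $\zeta_1,\dots,\zeta_d$ satisfy $|\Im\zeta_j|<\pi T/2$, and set
\begin{equation}
\psi^P_T(\mu)\coloneqq\sum_{j=1}^df\Bigl(\frac{\zeta_j-\mu}T\Bigr),\qquad\mu\in\R.
\end{equation}
Then $\psi_T^P$ is real, continuous and strictly decreasing from $d$ to $0$. Moreover,
\begin{equation}
\label{eq:matsubara}
\psi_T^P(\mu)=\frac d2-2T\sum_{l=0}^\infty\Re\frac{P'(z_l)}{P(z_l)},
\qquad z_l\coloneqq\mu+i(2l+1)\pi T.
\end{equation}
\end{proposition}

\begin{proof}
The multiset of roots is closed under conjugation, so $\psi^P_T$ is real. For real $x$ and $|y|<\pi/2$,
\[
\Re f(x+iy)=\frac12+\frac{\sinh x}{2(\cosh x+\cos y)},\qquad
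\frac{\partial}{\partial x}\Re f(x+iy)=\frac{1+\cosh x\cos y}{2(\cosh x+\cos y)^2}>0.
\]
This gives the monotonicity and the limits. The partial fraction expansion of $f(u)=\frac12+\frac12\tanh\frac u2$ gives
\begin{equation}
\label{eq:partial}
f\Bigl(\frac{\zeta-\mu}T\Bigr)=\frac12-T\sum_{l\ge0}\Bigl(\frac1{z_l-\zeta}+\frac1{\bar z_l-\zeta}\Bigr).
\end{equation}
Sum over the roots, and use $P'(z)/P(z)=\sum_j(z-\zeta_j)^{-1}$ and the fact that $P$ is real.
\end{proof}

From now on $p(z)\coloneqq\det(zI-C)$, so that $\psi_T=\psi_T^p$.

\section{Schur Measurement for Soft PCA}
\label{sec:upper}

We first describe the measurement and the polynomial attached to its outcome. We then compute the first two moments of this polynomial, and use them for calibration and for inference.

\subsection{Heralded covariance preparation}

Take one copy of $\ket\Omega$ and test whether its index register is in the state $N^{-1/2}\sum_i\ket i$. The answer ``yes'' leaves the feature register in the unnormalized state $\proj{\bar\phi}$. The two branches sum to the reduced state $\frac1N\sum_i\proj{\phi_i}$. Hence the answer ``no'' leaves exactly the unnormalized state $C$. In that case we call the feature register \emph{retained}.

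\emph{Weak Schur sampling} on $m$ registers is the projective measurement onto the isotypic components of $(\mathbb C^d)^{\otimes m}$ under the symmetric group $S_m$. Its outcome is a partition $\nu$ of $m$ with at most $d$ parts (the empty partition if $m=0$). It has circuits of size polynomial in $m$ and $\log d$~\cite{Har}.

\begin{definition}[Schur round]
A \emph{Schur round of intensity $n>0$} draws a Poisson number of copies of $\ket\Omega$, with mean $n$, and applies the above test to each. It then performs weak Schur sampling on the retained registers and outputs the partition $\nu$.
\end{definition}

By Poisson thinning, the event that $m$ registers are retained has unnormalized state
\begin{equation}
\omega_m=e^{-n\Tr C}\,\frac{n^m}{m!}\,C^{\otimes m}.
\end{equation}
Summing the exponential series gives, for every $v\ge0$,
\begin{equation}
\label{eq:poisson}
\sum_{m\ge v}\frac{m!}{(m-v)!}\,\Tr_{v+1,\dots,m}\,\omega_m=n^vC^{\otimes v}.
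\end{equation}

\subsection{Unbiased characteristic polynomial}

For a set $X$ of registers, let $\A_X\coloneqq\sum_{\tau\in S_X}\operatorname{sgn}(\tau)U_\tau$, where $U_\tau$ permutes the registers and $\A_\emptyset=I$. This is $|X|!$ times the projector that antisymmetrizes $X$, and it vanishes if $|X|>d$. The Hermitian operator $\sum_{X\subseteq[m],\,|X|=r}\A_X$ comes from a central element of the group algebra of $S_m$. It therefore acts on the component $\nu$ as a real scalar, which we denote by $e_r^*(\nu)$. In particular $e_0^*=1$ and $e_1^*=m$. These scalars are the shifted elementary symmetric functions~\cite{OO},
\begin{equation}
\label{eq:shifted}
e_r^*(\nu)=\sum_{i_1<\dots<i_r}(\nu_{i_1}+r-1)(\nu_{i_2}+r-2)\cdots\nu_{i_r}.
\end{equation}
This formula serves only to compute them, and the proofs do not use it. To the outcome $\nu$ we attach the real monic polynomial
\begin{equation}
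\label{eq:pnu}
p_\nu(z)\coloneqq\sum_{r=0}^d\Bigl(-\frac1n\Bigr)^re_r^*(\nu)\,z^{d-r}.
\end{equation}
For $z\notin\R$, define
\begin{equation}
\label{eq:kappa}
w_j\coloneqq\frac{\lambda_j}{n|z-\lambda_j|^2},\qquad
\kappa(z)\coloneqq\sum_{j=1}^dw_j\le\frac1{n(\Im z)^2}.
\end{equation}
Below, $e_r$ is the ordinary elementary symmetric polynomial.

\begin{proposition}[Exact moments]
\label{prop:moments}
For a Schur round of intensity $n$ and every $z\notin\R$,
\begin{equation}
\label{eq:moments}
\E\,p_\nu(z)=p(z),\qquad
\E\Bigl|\frac{p_\nu(z)}{p(z)}\Bigr|^2=\sum_{r=0}^dr!\,e_r(w_1,\dots,w_d).
\end{equation}
Consequently, if $\kappa(z)<1$, then
\begin{equation}
\label{eq:relvar}
\E\Bigl|\frac{p_\nu(z)}{p(z)}-1\Bigr|^2\le\frac{\kappa(z)}{1-\kappa(z)}.
\end{equation}
\end{proposition}

\begin{proof}
We begin with the partial traces
\[
K_{r,t}\coloneqq\Tr_{r+1,\dots,r+t}\bigl[(I^{\otimes r}\otimes C^{\otimes t})\,\A_{[r+t]}\bigr].
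\]
For $J\subseteq[d]$, let $\ket{u_J}$ be the normalized antisymmetric product of the vectors $u_j$ with $j\in J$, and put $\lambda^J\coloneqq\prod_{j\in J}\lambda_j$. Then $C^{\otimes|J|}\ket{u_J}=\lambda^J\ket{u_J}$, and
\[
\A_{[r+t]}=(r+t)!\sum_{|Q|=r+t}\proj{u_Q},\qquad
\ket{u_Q}=\binom{r+t}r^{-1/2}\sum_{J\subseteq Q,\ |J|=r}\pm\ket{u_J}\ket{u_{Q\setminus J}}.
\]
For fixed $Q$ the vectors $u_{Q\setminus J}$ are orthonormal, so the cross terms vanish in the partial trace. Thus
\[
K_{r,t}=r!\,t!\sum_{|J|=r}e_t\bigl((\lambda_i)_{i\notin J}\bigr)\proj{u_J},
\]
and
\begin{equation}
\label{eq:W}
W_r\coloneqq\sum_{t\ge0}\frac{(-1/z)^t}{t!}K_{r,t}
=r!\,z^{r-d}\,p(z)\sum_{|J|=r}\frac{\proj{u_J}}{\prod_{j\in J}(z-\lambda_j)}.
\end{equation}

Put $a\coloneqq-1/(nz)$. When $m$ registers are retained, $z^{-d}p_\nu(z)$ is the value on the component $\nu$ of the operator
\begin{equation}
\label{eq:Z}
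Z_m\coloneqq\sum_{X\subseteq[m]}a^{|X|}\A_X.
\end{equation}
Only sets of size at most $d$ contribute, so all sums below converge absolutely. There are $\binom mt$ sets of size $t$, and Eq.~\eqref{eq:poisson} gives
\[
\sum_m\Tr(\omega_mZ_m)=\sum_t\frac{(na)^t}{t!}K_{0,t}=W_0=z^{-d}p(z).
\]

For the second moment, expand $Z_m^\dagger Z_m$ over pairs $(X,Y)$, and group the pairs by $r=|X\cap Y|$, $s=|X\setminus Y|$ and $t=|Y\setminus X|$. There are $m!/(r!\,s!\,t!\,(m-r-s-t)!)$ pairs in each group. The registers in $X\setminus Y$ are acted on only by $\A_X$, and those in $Y\setminus X$ only by $\A_Y$. Tracing them out first gives, on the registers $X\cup Y$,
\[
\Tr\bigl[C^{\otimes(r+s+t)}\A_X\A_Y\bigr]=\Tr\bigl[C^{\otimes r}K_{r,s}K_{r,t}\bigr].
\]
By Eqs.~\eqref{eq:poisson} and~\eqref{eq:W},
\begin{align}
\sum_m\Tr(\omega_mZ_m^\dagger Z_m)
&=\sum_{r,s,t}\frac{(n|a|^2)^r(n\bar a)^s(na)^t}{r!\,s!\,t!}\Tr\bigl[C^{\otimes r}K_{r,s}K_{r,t}\bigr]\notag\\
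&=\sum_r\frac{\Tr\bigl[C^{\otimes r}W_r^\dagger W_r\bigr]}{r!\,n^r|z|^{2r}}
=\frac{|p(z)|^2}{|z|^{2d}}\sum_rr!\sum_{|J|=r}\prod_{j\in J}w_j.
\label{eq:second}
\end{align}
This proves Eq.~\eqref{eq:moments}. Since the $w_j$ are nonnegative, $r!\,e_r(w)\le\kappa(z)^r$. Summing over $r\ge1$ gives Eq.~\eqref{eq:relvar}.
\end{proof}

The last step is where antisymmetry helps. Only products over \emph{distinct} eigenvectors occur in Eq.~\eqref{eq:second}, which absorbs the factor $r!$ and leaves a geometric series.

We need bounds that hold for all chemical potentials at once. A standard Hardy-space estimate supplies them without a union bound.

\begin{lemma}[From a line to a half-plane]
\label{lem:hardy}
Let $g$ be a rational function that has only real poles and vanishes at infinity. Let $y,h>0$ and $\mathcal J\coloneqq\int_\R|g(x+iy)|^2dx$. Whenever $\Im z=y+h$,
\begin{equation}
|g(z)|^2\le\frac{\mathcal J}{4\pi h},\qquad|g'(z)|^2\le\frac{\mathcal J}{8\pi h^3}.
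\end{equation}
\end{lemma}

\begin{proof}
Closing the contour upward gives $g^{(j)}(z)=\frac1{2\pi i}\int_{\R+iy}g(\zeta)(\zeta-z)^{-j-1}d\zeta$ for $j=0,1$. Apply the Cauchy--Schwarz inequality, using $\int_\R(x^2+h^2)^{-1}dx=\pi/h$ and $\int_\R(x^2+h^2)^{-2}dx=\pi/(2h^3)$.
\end{proof}

\subsection{Dimension-free rank calibration}

Algorithm~\ref{alg:main} gives the calibration procedure. Its measurement depends only on $T$. The ranks, and any higher temperatures, can be chosen after all data have been collected.

\begin{algorithm}[t]
\caption{Rank calibration from averaged characteristic polynomials}
\label{alg:main}
\begin{algorithmic}[1]
\Require Temperature $T$, batch size $S_0$, odd number of batches $B$.
\For{each of the $B$ batches}
\State Run $S_0$ independent Schur rounds of intensity $n=2/T^2$.
\State Let $\widehat p$ be the average of the $S_0$ polynomials $p_\nu$ in Eq.~\eqref{eq:pnu}.
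\State If $\widehat p$ has a root with $|\Im\zeta|\ge\pi T/2$, replace it by $z^d$.
\EndFor
\For{each requested $k\in(0,d)$ and $T'\ge T$}
\State In each batch, find the unique solution $\mu$ of $\psi^{\widehat p}_{T'}(\mu)=k$.
\State Output the median $\widehat\mu_{T',k}$ of these $B$ solutions.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dimension-free calibration of all soft PCA filters]
\label{thm:main}
Let $T>0$, $0<\eta\le1/2$ and $0<\delta<1$. Run Algorithm~\ref{alg:main} with
\begin{equation}
S_0=\lceil2/\eta^2\rceil,\qquad B=2\lceil\log_2(1/\delta)\rceil+1.
\end{equation}
For every dimension $d$ and every data set, with probability at least $1-\delta$,
\begin{equation}
\sup_{T'\ge T}\ \sup_{0<k<d}\bigl|\Tr M_{T',\widehat\mu_{T',k}}-k\bigr|
=\sup_{T'\ge T}\ \sup_{0<k<d}\bigl\|M_{T',\widehat\mu_{T',k}}-M^\star_{T',k}\bigr\|_1\le\eta.
\end{equation}
The algorithm performs $S=BS_0$ rounds. The number of copies of $\ket\Omega$ that it uses has mean
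\begin{equation}
\frac{2S}{T^2}=O\Bigl(\frac1{T^2\eta^2}\log\frac2\delta\Bigr),
\end{equation}
and exceeds $4S/T^2+\ln(1/\delta)$ with probability at most $\delta$.
\end{theorem}

\begin{proof}
Consider one batch, with $\widehat p$ taken before any replacement. Define
\begin{equation}
\label{eq:xi}
g\coloneqq\frac{\widehat p}p-1,\qquad
\xi\coloneqq\Bigl(\frac1{\pi T}\int_\R|g(x+iT)|^2dx\Bigr)^{1/2}.
\end{equation}
We show that $\xi$ is typically small, and that it controls the error for every rank and temperature.

On the line $\Im z=T$, Eq.~\eqref{eq:kappa} gives $\kappa(z)\le1/2$. Proposition~\ref{prop:moments} and independence then give $\E|g(z)|^2\le2\kappa(z)/S_0$. Also
\[
\int_\R\kappa(x+iT)\,dx=\frac{\pi\Tr C}{nT}\le\frac{\pi T}2.
\]
Therefore
\begin{equation}
\label{eq:Exi}
\E\,\xi^2\le1/S_0.
\end{equation}

Suppose that $\xi\le1$. Both $\widehat p$ and $p$ are monic of degree $d$, so Lemma~\ref{lem:hardy} applies to $g$. For $\Im z=T+h$ with $h>0$, it gives
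\begin{equation}
\label{eq:gbounds}
|g(z)|\le\frac\xi2\sqrt{\frac Th},\qquad|g'(z)|\le\xi\sqrt{\frac T{8h^3}}.
\end{equation}
If $\Im z\ge\pi T/2$, then $h>T/2$ and $|g(z)|<1$, so $\widehat p(z)\ne0$. As $\widehat p$ is real, all its roots satisfy $|\Im\zeta|<\pi T/2$. No replacement occurs, and Proposition~\ref{prop:matsubara} applies to $\widehat p$ at every temperature $T'\ge T$.

Fix $T'\ge T$ and $\mu\in\R$. Put $z_l=\mu+i(2l+1)\pi T'$ and $c_l\coloneqq(2l+1)\pi-1$. At $z_l$ we have $h\ge c_lT'$, so
\begin{equation}
\label{eq:gpoles}
|g(z_l)|\le\frac\xi{2\sqrt{c_l}}\le0.342,\qquad
|g'(z_l)|\le\frac\xi{\sqrt8\,T'c_l^{3/2}}.
\end{equation}
By convexity, the terms with $l\ge1$ in the next sum are bounded by the integral from $l=1/2$:
\begin{equation}
\label{eq:csum}
\sum_{l\ge0}c_l^{-3/2}\le(\pi-1)^{-3/2}+\frac1{\pi\sqrt{2\pi-1}}<0.46.
\end{equation}
Since $\widehat p\,'/\widehat p-p'/p=g'/(1+g)$, Eq.~\eqref{eq:matsubara} yields
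\begin{equation}
\label{eq:uniform}
\bigl|\psi^{\widehat p}_{T'}(\mu)-\psi_{T'}(\mu)\bigr|
\le2T'\sum_{l\ge0}\frac{|g'(z_l)|}{1-|g(z_l)|}
\le\frac{2\cdot0.46}{\sqrt8\cdot0.658}\,\xi\le\frac\xi2.
\end{equation}

Call the batch good if $\xi\le2\eta$, which implies $\xi\le1$. By Eq.~\eqref{eq:uniform}, every threshold computed in a good batch is $\eta$-accurate. By Eq.~\eqref{eq:Exi} and Markov's inequality, a batch is bad with probability at most $1/(4\eta^2S_0)\le1/8$. A majority of the batches are therefore good, except with probability at most $2^B8^{-B/2}=2^{-B/2}\le\delta$. For each $(T',k)$ the accurate thresholds form an interval, so on this one event all the medians are accurate. Eq.~\eqref{eq:tracenorm} gives the trace-norm form.

Finally, the number $L$ of copies is Poisson with mean $\Lambda=2S/T^2$. Since $\E e^L=e^{(e-1)\Lambda}\le e^{2\Lambda}$, Markov's inequality gives $\Pr(L>2\Lambda+\ln(1/\delta))\le\delta$.
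\end{proof}

The thresholds decrease with $k$, so the calibrated filters are nested, as required for the soft spectral resolution of~\cite{YMWL}. The classical step does not require polynomials of degree $d$. Indeed $e_r^*(\nu)=0$ for $r>m$, so $\widehat p$ is a power of $z$ times a polynomial whose degree is at most the largest number of registers retained in a round. The coefficients follow from Eq.~\eqref{eq:shifted} by a recursion over the parts of $\nu$.

\subsection{Inference and retained variance}

The score of a test state $\sigma$ is $s_\sigma(\mu)\coloneqq\Tr(\sigma M_{T,\mu})$. We estimate this entire function with one extra register per round. After a Schur round has returned $\nu$, adjoin one copy of $\sigma$ as register $0$, and perform weak Schur sampling on all $m+1$ registers. Call the outcome $\nu^+$, and call the whole procedure an \emph{extended round}. The two measurements commute, because the projectors of the second come from the center of the group algebra of $S_{m+1}$. Define
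\begin{equation}
b(z)\coloneqq n\bigl(p_\nu(z)-p_{\nu^+}(z)\bigr),
\end{equation}
a real monic polynomial of degree $d-1$.

\begin{proposition}[Moments with a test register]
\label{prop:test}
The law of $(\nu,\nu^+)$ depends on $\sigma$ only through the numbers $\sigma_j\coloneqq\bra{u_j}\sigma\ket{u_j}$. If $\sigma=\proj{u_j}$, $z\notin\R$ and $\kappa(z)\le1/2$, then
\begin{equation}
\E\,\frac{b(z)}{p(z)}=\frac1{z-\lambda_j},\qquad
\E\Bigl|\frac{b(z)}{p(z)}-\frac1{z-\lambda_j}\Bigr|^2\le\frac{6\kappa(z)}{|z-\lambda_j|^2}.
\end{equation}
\end{proposition}

\begin{proof}
Both measurements commute with $U^{\otimes(m+1)}$ for every unitary $U$. If $U$ is diagonal in the basis $(u_j)$, then conjugation by $U^{\otimes m}$ fixes $\omega_m$. Averaging over such $U$ removes the off-diagonal entries of $\sigma$, which proves the first claim.

By Eq.~\eqref{eq:Z}, $z^{1-d}b(z)$ is the measured value of $\sum_{X\subseteq[m]}a^{|X|}\A_{X\cup\{0\}}$. We count sets and pairs of sets as in Proposition~\ref{prop:moments}, with register $0$ now belonging to every antisymmetrizer. This gives
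\[
\E\,z^{1-d}b(z)=\Tr(\sigma W_1),\qquad
\E\bigl|z^{1-d}b(z)\bigr|^2=\sum_{r\ge0}\frac{\Tr\bigl[(\sigma\otimes C^{\otimes r})W_{r+1}^\dagger W_{r+1}\bigr]}{r!\,n^r|z|^{2r}}.
\]
The stated mean follows from Eq.~\eqref{eq:W}. For $|J|=r+1$ and $\sigma=\proj{u_j}$, the matrix element $\bra{u_J}\sigma\otimes C^{\otimes r}\ket{u_J}$ is $\lambda^{J\setminus\{j\}}/(r+1)$ if $j\in J$, and zero otherwise. Hence
\[
\E\Bigl|\frac{b(z)}{p(z)}\Bigr|^2=\frac1{|z-\lambda_j|^2}\sum_{r\ge0}(r+1)!\,e_r\bigl((w_i)_{i\ne j}\bigr).
\]
The terms with $r\ge1$ in the sum total at most $\sum_{r\ge1}(r+1)\kappa^r$, which is at most $6\kappa$ for $\kappa\le1/2$.
\end{proof}

In a batch of $S_0$ extended rounds of intensity $2/T^2$, let $\widehat p$ and $\widehat b$ be the averages of $p_\nu$ and $b$. The batch estimate of $s_\sigma(\mu)$ is
\begin{equation}
\label{eq:score}
\frac12-2T\sum_{l\ge0}\Re\frac{\widehat b(z_l)}{\widehat p(z_l)},\qquad z_l=\mu+iy_l,\quad y_l\coloneqq(2l+1)\pi T.
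\end{equation}
We use $1/2$ instead if $\widehat p$ has a root with $|\Im\zeta|\ge\pi T/2$. The series converges because $\widehat b/\widehat p=1/z+O(z^{-2})$ and $\Re(1/z_l)=O(l^{-2})$. Let $\widehat s(\mu)$ be the median of $B$ independent batch estimates.

\begin{theorem}[All scores of a test state]
\label{thm:score}
Let $T,\eta,\delta$ and $B$ be as in Theorem~\ref{thm:main}, and let $S_0=\lceil128/\eta^2\rceil$. For every data set and every state $\sigma$, with probability at least $1-\delta$,
\begin{equation}
\sup_{\mu\in\R}|\widehat s(\mu)-s_\sigma(\mu)|\le\eta.
\end{equation}
This uses $O(\eta^{-2}\log(2/\delta))$ copies of $\sigma$ and, on average, $O(T^{-2}\eta^{-2}\log(2/\delta))$ copies of $\ket\Omega$.
\end{theorem}

\begin{proof}
Consider one batch. By Proposition~\ref{prop:test}, we may assume that round $s$ receives the test state $\proj{u_{j_s}}$, where the hidden labels $j_s$ are independent with law $(\sigma_j)$. Let $g$ and $\xi$ be as in Eq.~\eqref{eq:xi}, and put
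\[
G(z)\coloneqq\frac1{S_0}\sum_{s=1}^{S_0}\frac1{z-\lambda_{j_s}},\qquad D\coloneqq\frac{\widehat b}p-G.
\]
Then
\begin{equation}
\label{eq:split}
\frac{\widehat b}{\widehat p}=G+\frac{D-gG}{1+g}.
\end{equation}

By Eq.~\eqref{eq:partial}, putting $G$ in place of $\widehat b/\widehat p$ in Eq.~\eqref{eq:score} gives $\frac1{S_0}\sum_sf((\lambda_{j_s}-\mu)/T)$. Let $\Delta$ be the uniform distance between the empirical distribution function of the $\lambda_{j_s}$ and their true distribution function. Since $f$ has total variation one, integration by parts shows that this average is within $\Delta$ of $s_\sigma(\mu)$ for all $\mu$. The Dvoretzky--Kiefer--Wolfowitz--Massart inequality $\Pr(\Delta>t)\le2e^{-2S_0t^2}$~\cite{Mas} gives $\E\Delta^2\le1/S_0$.

Given the labels, $D$ is an average of independent centered terms. For $y\ge T$ we have $\kappa(x+iy)\le T^2/(2y^2)$, so Proposition~\ref{prop:test} gives
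\[
\E\int_\R|D(x+iy)|^2dx\le\frac{3\pi T^2}{S_0y^3}.
\]
Lemma~\ref{lem:hardy}, with $y=h=y_l/2\ge T$, now yields $\E\sup_\mu|D(\mu+iy_l)|^2\le12T^2/(S_0y_l^4)$. Put $H\coloneqq2T\sum_l\sup_\mu|D(\mu+iy_l)|$. Minkowski's inequality and $\sum_ly_l^{-2}=1/(8T^2)$ give $\E H^2\le3/(4S_0)$.

Suppose that $\xi\le1$. Then the roots of $\widehat p$ lie in the allowed strip, and Eq.~\eqref{eq:gpoles} holds with $T'=T$. Since $|G(z_l)|\le1/y_l\le1/(c_lT)$, Eq.~\eqref{eq:csum} gives $2T\sum_l|g(z_l)G(z_l)|\le0.46\,\xi$. By Eq.~\eqref{eq:split}, the error of the batch estimate is, for all $\mu$, at most
\[
\Delta+\frac{H+0.46\,\xi}{0.658}\le\Gamma\coloneqq\Delta+2H+\xi.
\]
The bounds above and Eq.~\eqref{eq:Exi} give $\E\Gamma^2\le16/S_0$. So $\Gamma\le\eta$ with probability at least $7/8$, and this event implies $\xi\le1$. The median argument of Theorem~\ref{thm:main} completes the proof.
\end{proof}

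\begin{corollary}[Rank-indexed scores and retained variance]
\label{cor:variance}
On the events of Theorems~\ref{thm:main} and~\ref{thm:score},
\begin{equation}
\sup_{0<k<d}\bigl|\widehat s(\widehat\mu_{T,k})-\Tr(\sigma M^\star_{T,k})\bigr|\le2\eta.
\end{equation}
If $C\ne0$ and $\sigma=C/\Tr C$, the thresholds $\widehat\mu_\vartheta\coloneqq\inf\{\mu:\widehat s(\mu)\le\vartheta\}$ satisfy
\begin{equation}
\Bigl|\frac{\Tr(CM_{T,\widehat\mu_\vartheta})}{\Tr C}-\vartheta\Bigr|\le\eta\qquad\text{for all }\vartheta\in(\eta,1-\eta).
\end{equation}
Preparing this $\sigma$ adds $1/\Tr C$ copies of $\ket\Omega$ per round on average.
\end{corollary}

\begin{proof}
The first bound follows from Eq.~\eqref{eq:tracenorm} and the triangle inequality. For the second, $s_\sigma$ decreases continuously from $1$ to $0$, so $\widehat\mu_\vartheta$ is finite. We have $s_\sigma>\vartheta-\eta$ to the left of $\widehat\mu_\vartheta$, and $s_\sigma\le\vartheta+\eta$ on the set whose infimum is $\widehat\mu_\vartheta$. Continuity gives the claim. A retained register is a copy of $C/\Tr C$, and retention has probability $\Tr C$.
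\end{proof}

\section{Lower Bounds for Calibration}
\label{sec:lower}

Throughout this section,
\begin{equation}
\label{eq:range}
d\ge2,\qquad0<T\le\tfrac14,\qquad0<\eta\le\tfrac18,\qquad0<\delta\le\tfrac13,
\end{equation}
and $\ell_\delta\coloneqq\ln\frac1{4\delta(1-\delta)}=\Theta(\log(1/\delta))$. We use the two-point method. If two states or distributions with squared fidelity $F$ can be distinguished with error at most $\delta$ on each, then $1-2\delta\le\sqrt{1-F}$~\cite{FvdG}. Equivalently,
\begin{equation}
\label{eq:twopoint}
\ln(1/F)\ge\ell_\delta.
\end{equation}
The hard data sets consist of the $N=2r$ unit vectors
\begin{equation}
\label{eq:hard}
\cos\theta\,\ket1\pm i\sin\theta\,\ket j,\qquad j=1,\dots,r,
\end{equation}
where $r\le d$. Their mean is $\cos\theta\ket1$, and direct calculation gives
\begin{equation}
C=\frac{\sin^2\theta}r\sum_{j=1}^r\proj j,\qquad\langle\Omega_\theta|\Omega_{\theta'}\rangle=\cos(\theta-\theta').
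\end{equation}

\begin{theorem}[Optimal copy complexity]
\label{thm:lower}
Any procedure that performs all-rank calibration on every data set by an arbitrary joint measurement of $L$ copies of $\ket\Omega$ has
\begin{equation}
L\ge\frac{\ell_\delta}{342\,T^2\eta^2}.
\end{equation}
Hence, in the range~\eqref{eq:range}, the copy complexity of all-rank calibration is $\Theta(T^{-2}\eta^{-2}\log(1/\delta))$, with absolute constants. The same lower bound holds for estimating one score of a known test state to accuracy $\eta/2$.
\end{theorem}

\begin{proof}
Take $r=2$ and $\theta_\pm=\pi/4\pm\gamma$, where $\sin2\gamma=16T\eta\le1/2$. The two covariances have the double eigenvalue $a_\pm=1/4\pm4T\eta$, and all their other eigenvalues vanish. For a double eigenvalue $a$, the trace curve is
\[
\psi^{(a)}(\mu)=2f\Bigl(\frac{a-\mu}T\Bigr)+(d-2)f\Bigl(-\frac\mu T\Bigr).
\]
On the interval $|\mu-1/4|\le T\ln3$, the first term of $\psi^{(1/4)}$ falls from $3/2$ to $1/2$, and the second does not increase. So $\psi^{(1/4)}$ takes an integer value $k$ at some point $\mu_0$ of this interval. Necessarily $1\le k\le d-1$.

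We have $f'\ge5/36$ on $[-\ln5,\ln5]$, and $\ln3+4\eta<\ln5$. Therefore
\[
\psi^{(a_+)}(\mu_0)\ge k+2\cdot\tfrac5{36}\cdot4\eta>k+\eta,
\qquad\text{and similarly}\qquad\psi^{(a_-)}(\mu_0)<k-\eta.
\]
Every accurate rank-$k$ threshold thus lies above $\mu_0$ for one data set, and below $\mu_0$ for the other. So calibration distinguishes them. Their $L$-copy states have $F=(1-256T^2\eta^2)^L$. Since $-\ln(1-x)\le\frac43x$ for $0\le x\le1/4$, Eq.~\eqref{eq:twopoint} gives the lower bound.

For the matching upper bound, apply Theorem~\ref{thm:main} with failure probability $\delta/2$, and stop if more than $4S/T^2+\ln(2/\delta)$ copies are requested.

For scores, take $\sigma=\proj1$ and $\mu=1/4$. The two scores $f(\pm4\eta)$ lie on opposite sides of $1/2$, each at distance at least $5\eta/9>\eta/2$. An estimate to accuracy $\eta/2$ again distinguishes the data sets.
\end{proof}

The number of test copies in Theorem~\ref{thm:score} is also optimal. Take $C=\proj1$ and $\mu=1/2$, and let $\sigma$ be a mixture of $\proj1$ and $\proj2$. The score is an affine function of the mixing weight, with slope at least $f(2)-f(-2)>3/4$. Estimating it is therefore as hard as estimating the bias of a coin to accuracy $O(\eta)$.

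Our last result shows that the factor $d^2$ in~\cite[Theorem~4.4]{YMWL} is inherent in the data that theorem uses.

\begin{proposition}[Position outcomes require the factor $d^2$]
\label{prop:position}
Suppose that all-rank calibration is performed on every data set using only the position outcomes of $S$ ideal thermal measurements at temperature $T$, with any choice of probes. Then
\begin{equation}
S\ge\frac{d^2\,\ell_\delta}{11\,\eta^2}.
\end{equation}
\end{proposition}

\begin{proof}
With $r=d$, Eq.~\eqref{eq:hard} realizes $C=aI$ for every $a\in[0,1/d]$. Take $a_0=1/(2d)$ and $a_1=a_0+tT$, where $t=11\eta/d$. Note that $a_1<1/d$. Let $k=\lfloor d/2\rfloor$. An accurate threshold satisfies $|f((a-\mu)/T)-k/d|\le\eta/d\le1/16$. This forces the value of $f$ into $[1/4,3/4]$, where $f'\ge3/16$. The accurate thresholds therefore form an interval of length at most $32T\eta/(3d)<tT$. The intervals for $a_0$ and $a_1$ are translates by $tT$, so they are disjoint.

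By Eq.~\eqref{eq:position}, the outcomes $T_2q$ are independent logistic variables with location $a$ and scale $T$, whatever the probes. The fidelity between the two laws of one outcome is
\[
\int_\R\frac{dx}{4\cosh(x/2)\cosh((x-t)/2)}=\frac{t/2}{\sinh(t/2)}\ge e^{-t^2/24}.
\]
Eq.~\eqref{eq:twopoint} gives $St^2/12\ge\ell_\delta$, which implies the claim.
\end{proof}

\section{Comparison with Existing Methods}
\label{sec:comparison}

Table~\ref{tab:comparison} compares methods for all-rank calibration. Different measurements use different numbers of copies, so the last column gives the fairest comparison.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{m{4.6cm}m{2.1cm}m{2.7cm}m{3.9cm}}
\hline
Method & Runs & Copies per run & Total copies\\
\hline
Position quantiles~\cite{YMWL} & $O(d^2\eta^{-2})$ & $O(d\,T^{-2}\eta^{-1})$ & $O(d^3T^{-2}\eta^{-3})$\\
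Plug-in from optimal spectrum estimation~\cite{BST} & --- & --- & $O\bigl(d^2\min\{x^{-2},x^{-4}\}\bigr)$, where $x=T\eta\log d$\\
\textbf{Theorem~\ref{thm:main}} & $O(\eta^{-2})$ & $2T^{-2}$ on average & $O(T^{-2}\eta^{-2})$\\
\textbf{Theorem~\ref{thm:lower}} (any method) & --- & --- & $\Omega(T^{-2}\eta^{-2})$\\
\hline
\end{tabular}
\caption{Cost of all-rank calibration to trace error $\eta$ with constant failure probability. The entries in the first two rows are derived in the text.}
\label{tab:comparison}
\end{table}

\paragraph{Thermal measurements.}
In~\cite[Corollary~4.7]{YMWL}, a position sample with simulation error $\varepsilon_{\rm sim}$ costs $O(T_2^{-2}\varepsilon_{\rm sim}^{-1})$ steps, each of which consumes a copy of $\ket\Omega$. For a fixed control state, $T_2=\Theta(T)$. An error $\varepsilon_{\rm sim}$ in a tail probability becomes an error $d\varepsilon_{\rm sim}$ in the trace, so that analysis calls for $\varepsilon_{\rm sim}=O(\eta/d)$. This gives the first row. For scores, the same accounting gives $O(T^{-2}\eta^{-3})$ copies, which Theorem~\ref{thm:score} lowers to the optimal $O(T^{-2}\eta^{-2})$. The factor $1/\varepsilon_{\rm sim}$ is unavoidable in general for simulating an evolution from copies~\cite{KLLOY}. We do not pay it because we never simulate the evolution.

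\paragraph{Spectrum estimation.}
One can also estimate the eigenvalues and substitute them into $\psi_T$. This function is $1/(4T)$-Lipschitz in the $\ell_1$ norm of the spectrum, so error $O(T\eta)$ in that norm suffices. The Keyl--Werner algorithm~\cite{KW} was recently improved by Pelecanos, Spilecki, Tang and Wright~\cite{PSTW}. Bakshi, Singh and Tan~\cite{BST} then reached the optimal rate, matching a lower bound of Wang~\cite{Wang}. The second row is their bound, stated for $\Tr C=1$. It remains nearly quadratic in $d$.

\paragraph{Polynomial trace functionals.}
Technically, the closest work concerns unbiased estimation of $\Tr P(\rho)$ for polynomials $P$~\cite{OW,PSTW,BST,DWC}. In particular, \cite{PSTW,BST} apply weak Schur sampling to the copies that pass a projective test, and~\cite{BST} bounds the variance by scalar derivatives of $P$. One could apply that bound to a polynomial approximation of the Fermi function, and we expect this to come within logarithmic factors of our rate. Such an approach must control an approximation bias summed over the spectrum, which repetition does not reduce. We instead estimate the determinant, which is exactly a polynomial, and take its logarithmic derivative only after averaging. This is why the size of a round is independent of $\eta$ and $d$, and why no logarithm is lost.

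\section{Discussion and Outlook}
\label{sec:discussion}

The number of training copies needed to calibrate soft PCA is set by the temperature, the accuracy and the confidence. The dimension plays no role, even when the unnormalized trace must be accurate for every rank. The same rounds, extended by one register, estimate all scores of a test state.

The result has three limits. First, a round holds up to about $2/T^2$ feature registers at once, whereas the thermal circuit holds a constant number together with a control mode. We do not know whether the optimal copy count can be reached with much less quantum memory. Second, Theorem~\ref{thm:lower} concerns copies of $\ket\Omega$, the resource used by the rank calibration of~\cite{YMWL}. It does not cover algorithms that apply the data-loading unitary and its inverse coherently, as in singular value transformation~\cite{GSLW}, and we do not determine the optimal rate in that stronger model. Third, Theorem~\ref{thm:score} returns estimates of scores. To accept or reject a single copy of a test state, or to prepare a filtered state, one still runs the thermal circuit, now with the thresholds of Theorem~\ref{thm:main}.

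\begin{thebibliography}{99}

\bibitem{LMR} S.~Lloyd, M.~Mohseni and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics} 10, 631--633, 2014.

\bibitem{LW} N.~Liu and M.~M. Wilde. Fermi--Dirac thermal measurements: A framework for quantum hypothesis testing and semidefinite optimization. arXiv:2603.04061, 2026.

\bibitem{YMWL} Y.~Yuan, M.~Minervini, M.~M. Wilde and N.~Liu. Quantum principal component analysis without eigenvector recovery. arXiv:2605.27942, 2026.

\bibitem{YMWL2} Y.~Yuan, M.~Minervini, M.~M. Wilde and N.~Liu. Quantum spectral anomaly detection. arXiv:2607.05307, 2026.

\bibitem{KW} M.~Keyl and R.~F. Werner. Estimating the spectrum of a density operator. \emph{Physical Review A} 64, 052311, 2001.

\bibitem{OO} A.~Okounkov and G.~Olshanski. Shifted Schur functions. \emph{St.~Petersburg Mathematical Journal} 9, 239--300, 1998.

\bibitem{OW} R.~O'Donnell and J.~Wright. Quantum spectrum testing. In \emph{Proceedings of STOC}, 2015. arXiv:1501.05028.

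\bibitem{GB} M.~Gu\c{t}\u{a} and C.~Butucea. Quantum U-statistics. \emph{Journal of Mathematical Physics} 51, 102202, 2010.

\bibitem{BST} A.~Bakshi, A.~V. Singh and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probability Theory and Related Fields} 182, 807--848, 2022.

\bibitem{ATV} O.~Arizmendi, P.~Tarrago and C.~Vargas. Subordination methods for free deconvolution. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 56, 2020.

\bibitem{Mat} T.~Matsubara. A new approach to quantum-statistical mechanics. \emph{Progress of Theoretical Physics} 14, 351--378, 1955.

\bibitem{Har} A.~W. Harrow. \emph{Applications of coherent classical communication and the Schur transform to quantum information theory}. PhD thesis, MIT, 2005. arXiv:quant-ph/0512255.

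\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283, 1990.

\bibitem{FvdG} C.~A. Fuchs and J.~van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. \emph{IEEE Transactions on Information Theory} 45, 1216--1227, 1999.

\bibitem{KLLOY} S.~Kimmel, C.~Y.-Y. Lin, G.~H. Low, M.~Ozols and T.~J. Yoder. Hamiltonian simulation with optimal sample complexity. \emph{npj Quantum Information} 3, 13, 2017.

\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.

\bibitem{Wang} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

\bibitem{DWC} A.~Dasgupta, N.~A. Warsi and P.~Chatterjee. Cram\'er--Rao efficiency and concentration bounds for quantum U-statistics. arXiv:2609.08745, 2026.

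\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{Proceedings of STOC}, 2019.

\end{thebibliography}
\end{document}
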